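# Microcanonical channels from random sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Faist and Khatri showed that the quantum channel of largest entropy under linear constraints also describes one copy of a microcanonical channel, when probed at an optimal input. The hard step is to construct one operator that tests the constraints on all sufficiently mixed i.i.d. inputs. Their proof uses a channel postselection theorem and Schur–Weyl duality. We replace both by Hoeffding's inequalities and a short lemma on spectral projectors. This gives better exponents, constant prefactors and no loss in the range of inputs. We also prove the other two parts of their result, in finite dimensions: the exponential form of the thermal channel for strictly feasible constraints, and the convergence of the average single-copy output at an optimal input as suitable tolerances vanish. An auxiliary finite-size bound of theirs is obtained in amended form, with an extra term at non-optimal inputs.

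---

The Gibbs state can be reached in two ways. One can maximize the entropy at fixed expectation values [1], or one can look at a small part of a large system whose conserved quantities are sharp. For noncommuting quantities, the second route needs an approximate microcanonical subspace. Such subspaces have been built from commuting approximations of macroscopic observables [2] and from a de Finetti reduction [3].

Faist and Khatri [4,5] carried both routes over to quantum channels. (Das and Sen [6] independently studied a maximum entropy principle for channels.) Their result has three parts: the thermal channel has an exponential form, a microcanonical channel reproduces it locally, and the operator defining the microcanonical channel exists. Most of the work lies in the last part. The only proof we know reduces arbitrary channels to independent and identically distributed (i.i.d.) ones, and occupies about nineteen pages [5, Appendices C and D].

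Here we show that no reduction to i.i.d. channels is needed. A channel cannot alter the reference systems, so their state stays i.i.d. however correlated the outputs become. This fact alone lets us analyze a small variation of the test of ref. [5] directly. For the first two parts we give compact versions of the established arguments, based on convex duality [5] and subadditivity of entropy [2].

We first fix the setting and state the three theorems. We then explain the method. Complete proofs are in the Appendix, which also spells out how our finite-size bound differs from the one printed in ref. [4].

*Setting.—* Let $A$ and $B$ be finite-dimensional systems, and let $R\simeq A$ have dimension $d$. A channel $\mathcal N_{A\to B}$ has Choi matrix $N=\mathcal N(\Phi_{A:R})$, where $|\Phi_{A:R}\rangle=\sum_i|i\rangle|i\rangle$. A state $\phi$ on $R$ defines the input $|\phi\rangle_{AR}=\phi^{1/2}|\Phi_{A:R}\rangle$, with output $\mathcal N(\phi_{AR})=\phi^{1/2}N\phi^{1/2}$. Logarithms are natural, inverses and logarithms are taken on the support, and $X^\perp=\mathbb 1-X$. The channel entropy [7] is

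$$
S(\mathcal N)=\min_\phi S_\phi(\mathcal N),\qquad S_\phi(\mathcal N)=S(B|R)_{\mathcal N(\phi_{AR})}=S(\phi^{1/2}N\phi^{1/2})-S(\phi).\tag{1}
$$

Fix Hermitian operators $C^1,\dots,C^J$ on $BR$ and real numbers $q_j$, and put $c=\max_j\|C^j\|>0$. A channel is *feasible* if $\operatorname{tr}[C^jN]=q_j$ for all $j$. We assume throughout that such a channel exists. The constraints are *strictly feasible* if some feasible channel has $N>0$. A *thermal channel* is a feasible channel of largest entropy, and we call that entropy $s_*$.

The function $S_\phi(\mathcal N)$ is jointly continuous and concave in $\mathcal N$. It is convex in $\phi$, because it equals $-S(B|E)$ for a Stinespring dilation applied to $\phi_A=\phi^t$. A continuous concave–convex function on a product of compact convex sets has a saddle point [8]. Hence $s_*=\min_\phi s(\phi)$, where $s(\phi)$ is the maximum of $S_\phi$ over feasible channels. We call a minimizer of $s$ an *optimal input*. A feasible $\mathcal T$ is thermal and $\phi$ is optimal exactly when

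$$
S_\phi(\mathcal N)\le S_\phi(\mathcal T)\le S_\sigma(\mathcal T)\quad\text{for all feasible }\mathcal N\text{ and all states }\sigma.\tag{2}
$$

In particular, if only one state attains the minimum in $S(\mathcal T)$ for a thermal $\mathcal T$, it is the optimal input.

By strict concavity of the entropy, all feasible maximizers of $S_\phi$ have the same output on $\phi_{AR}$. We denote it by $\gamma_\phi$. For thermal $\mathcal T$ and optimal $\phi$, Eq. (2) gives $\gamma_\phi=\mathcal T(\phi_{AR})$.

*Main technical result.—* The first part describes thermal channels. As in ref. [5], it assumes strict feasibility.

**Theorem I.** *For strictly feasible constraints, a feasible channel $\mathcal T$ is thermal if and only if, for some $\phi$ attaining the minimum in $S(\mathcal T)$,*

$$
T=\phi^{-1/2}e^{-\phi^{-1/2}G\phi^{-1/2}}\phi^{-1/2}+Y,\qquad G=\sum_j\mu_jC^j-\mathbb 1_B\otimes\bar F_R-Z.\tag{3}
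$$

*Here the $\mu_j$ are real, $\bar F$ and $Y$ are Hermitian, $Z\ge0$ and $ZT=0$. The support projector $\Pi$ of $\phi$ satisfies $\Pi^\perp G=0$ and $\Pi Y\Pi=0$. If $\phi$ has full rank, then $Y=Z=0$ and no other channel is thermal.*

*Moreover, suppose that feasible channels of the form (3), with full-rank states $\phi^z\to\phi$, converge to $\mathcal T$, and that $\phi$ attains the minimum in $S(\mathcal T)$. Then $\mathcal T$ is thermal. At least one thermal channel arises in this way.*

The second part concerns $n$ copies. For $\sigma>0$, let $H^{j,\sigma}=\sigma^{-1/2}C^j\sigma^{-1/2}$, so that $\operatorname{tr}[H^{j,\sigma}\mathcal N(\sigma_{AR})]=\operatorname{tr}[C^jN]$. A bar denotes the average of a single-copy observable over the copies, and braces denote spectral projectors. Set

$$
Q^{j,\sigma}_a=\bigl\{\,|\overline{H^{j,\sigma}}-q_j|>a\,\bigr\}.
$$

Given an operator $0\le P\le\mathbb 1$ on $B^nR^n$, call a channel $\mathcal E_{A^n\to B^n}$

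- *$(\eta,\delta,y)$-sharp* if $\operatorname{tr}[Q^{j,\sigma}_\eta\,\mathcal E(\sigma_{AR}^{\otimes n})]\le\delta$ for all $j$ and all states $\sigma\ge y\mathbb 1$;
- *$(\epsilon,y)$-accepted* if $\operatorname{tr}[P^\perp\mathcal E(\sigma_{AR}^{\otimes n})]\le\epsilon$ for all states $\sigma\ge y\mathbb 1$.

Following ref. [4], $P$ is an *approximate microcanonical channel operator* if

(a) every $(\epsilon,y)$-accepted channel is $(\eta,\delta,\nu y)$-sharp, and

(b) every $(\eta',\delta',y')$-sharp channel is $(\epsilon',\nu'y')$-accepted.

An associated *microcanonical channel* $\Omega$ is an $(\epsilon,y)$-accepted channel of largest entropy. Its average single-copy output is

$$
\omega_\sigma=\frac1n\sum_{i=1}^n\operatorname{tr}_{n\setminus i}\bigl[\Omega(\sigma_{AR}^{\otimes n})\bigr].
$$

We call the tolerances *admissible* if

$$
\nu\ge1,\qquad \nu'y'\le y,\qquad \epsilon'\le\epsilon,\qquad 2c^2\log(2/\delta')\le n\eta'^2y'^2.\tag{4}
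$$

**Theorem II.** *Take any sequence of approximate microcanonical channel operators with admissible tolerances such that $\eta\to0$ and $\delta/y\to0$ as $n\to\infty$, and any associated microcanonical channels. Let $\mathcal T$ be thermal and let $\phi$ be an optimal input, of any rank. For all states $\sigma_n\ge\nu y\mathbb 1$ with $\sigma_n\to\phi$,*

$$
\omega_{\sigma_n}\longrightarrow\mathcal T(\phi_{AR}).
$$

If $\phi$ has full rank and $\nu y\to0$, one can take $\sigma_n=\phi$ for large $n$. Proposition 3 below gives a rate for strictly feasible constraints.

*Construction of the microcanonical channel.—* The third part supplies $P$. We prove it for one state at a time, without reference to channels.

**Theorem III.** *Let $0<\eta'<\eta\le c$ and $\Delta=(\eta-\eta')/c$. For each $n$ there is a permutation-invariant operator $0\le P\le\mathbb 1$ with the following property. For every $y>0$, every state $\sigma\ge y\mathbb 1$, and every state $\rho$ on $B^nR^n$ with $\rho_{R^n}=\sigma^{\otimes n}$,*

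$$
\begin{aligned}
\max_j\operatorname{tr}[Q^{j,\sigma}_\eta\rho]&\le 2J\operatorname{tr}[P^\perp\rho]+\xi(y),\\
\operatorname{tr}[P^\perp\rho]&\le 2\max_j\operatorname{tr}[Q^{j,\sigma}_{\eta'}\rho]+\xi(y),
\end{aligned}\tag{5}
$$

*where $\xi(y)=(2d+8)\exp(-n\Delta^2y^6/10^5)$.*

Every output $\rho=\mathcal E(\sigma_{AR}^{\otimes n})$ has the required marginal. So this one $P$ satisfies (a) and (b) for all $\epsilon,\delta',y,y'>0$ and all $\nu,\nu'\ge1$, with

$$
\delta=2J\epsilon+\xi(y),\qquad \epsilon'=2\delta'+\xi(y').\tag{6}
$$

The existence theorem of ref. [4] requires $\nu,\nu'\ge1+\Delta/4$. It gives

$$
\delta=\operatorname{poly}(n)\max\bigl\{\epsilon,\ e^{-n\Delta^8y^8/(2\cdot5^8)}\bigr\},
$$

and the analogous expression for $\epsilon'$. Since $\Delta,y\le1$ and $10^5<2\cdot5^8$, that theorem follows from (6).

Our $P$ is the effect for acceptance in the following test.

1. Choose uniformly and independently an index $j$ and a set $I$ of $m=\lceil n/2\rceil$ copies.
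2. For each $i\notin I$, measure $R_i$ with the POVM $\{d\,|v\rangle\langle v|\,\mathrm dv\}$, where $\mathrm dv$ is the uniform probability measure on unit vectors. Let $\tau$ be the average of the matrices $X_i=(d+1)|v_i\rangle\langle v_i|-\mathbb 1$.
3. Measure $H^{j,\tau}$ on each copy in $I$. If $\tau$ is not positive definite, use $H^{j,\tau}=0$.
4. Accept if the average outcome is within $\bar\eta=(\eta+\eta')/2$ of $q_j$.

The plan of estimating $\sigma$ on some copies and testing on the others is from ref. [5], and the estimator is standard [9]. Our changes are to split the copies at random and to use the same $j$ on all tested copies.

Since $P$ is permutation invariant and the channel entropy is concave, averaging a microcanonical channel over permutations gives another one. For that channel, $\omega_\sigma$ is simply the output on the first copy.

*Methods.—* The test differs from a measurement of $\overline{H^{j,\sigma}}$ in two respects.

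First, it uses only half of the copies. The observables $H^{j,\sigma}$ on different copies commute, so this is a classical sampling question: a random half of any list of bounded numbers has nearly the same mean as the whole list. Such arguments are familiar from quantum cryptography [10].

Second, it measures $H^{j,\tau}$ in place of $H^{j,\sigma}$. These are close in norm with high probability, because the reference systems are i.i.d. They need not commute, but their averages still have nearly the same statistics on every state. We show this by inserting exponentials between spectral projectors. Arad, Kuwahara and Landau [11] used this device to compare local Hamiltonians, and attribute it to Hastings. For single-copy observables the exponentials factorize, and the estimate takes a few lines.

*Discussion.—* The existence of $P$ turns out to be a statement about states with an i.i.d. marginal. This explains why we can take $\nu=\nu'=1$: a conclusion at the input $\sigma$ needs a hypothesis only at that same input. We do not reprove the postselection theorem of ref. [5], which is of separate interest. Nor do we determine how an exact entropy maximizer $\Omega$ behaves at non-optimal inputs.

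## Appendix: Technical statements and proofs

Besides basic properties of the entropy, the minimax theorem and semidefinite programming duality, we use two concentration bounds.

- **Hoeffding's inequality** [12, Theorems 2 and 4]. Consider $m$ random numbers in $[-L,L]$ that are independent, or are drawn uniformly without replacement from a fixed list. Their average differs from its expectation by more than $w$ with probability at most $2e^{-mw^2/(2L^2)}$.
- **Its matrix version** [13, Theorem 1.3]. Consider $k$ independent, centered, Hermitian $d\times d$ matrices of norm at most $L$. Their average has norm above $\theta$ with probability at most $2d\,e^{-k\theta^2/(8L^2)}$.

### Structure of the thermal channel

For states $\rho,\rho'$, with $\Pi_\rho$ the support projector of $\rho$, we have as $t\downarrow0$

$$
S\bigl((1-t)\rho+t\rho'\bigr)=S(\rho)+\operatorname{tr}[\Pi_\rho^\perp\rho']\;t\log(1/t)+O(t).\tag{7}
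$$

Indeed, the positive eigenvalues of $\rho$ move by $O(t)$. The zero eigenvalues become $a_it+O(t^2)$, where the $a_i$ are the eigenvalues of $\rho'$ compressed to $\ker\rho$.

**Proposition 1 (Fixed input).** *Assume strict feasibility and fix any state $\phi$. A feasible $\mathcal T$ maximizes $S_\phi$ among feasible channels if and only if it has the form (3). In that case, every channel $\mathcal N$ satisfies*

$$
D\bigl(\mathcal N(\phi_{AR})\,\|\,\mathcal T(\phi_{AR})\bigr)=S_\phi(\mathcal T)-S_\phi(\mathcal N)+\sum_j\mu_j\bigl(\operatorname{tr}[C^jN]-q_j\bigr)-\operatorname{tr}[ZN],\tag{8}
$$

*where $D$ is the relative entropy. Also, $S_\phi(\mathcal T)=\sum_j\mu_jq_j-\operatorname{tr}F$ with $F=\bar F-\phi\log\phi$.*

*Proof.* Put $\gamma=\phi^{1/2}T\phi^{1/2}$. The first equation of (3), together with $\Pi^\perp G=0$ and $\Pi Y\Pi=0$, says exactly that

$$
\gamma\text{ has support }\mathbb 1_B\otimes\Pi,\qquad G=-\phi^{1/2}(\log\gamma)\phi^{1/2},\qquad Y=T-\Pi T\Pi.\tag{9}
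$$

Suppose $\mathcal T$ is a maximizer. If $\gamma$ had smaller support, mixing in a little of a strictly feasible channel would increase $S_\phi$, by (7). So we can define $G$ and $Y$ by (9), and $S_\phi$ is differentiable at $T$ with gradient $G-\mathbb 1_B\otimes\phi$. Since $\operatorname{tr}[(\mathbb 1_B\otimes\phi)N]=1$ for all channels, $T$ maximizes $\operatorname{tr}[GN]$ over feasible $N$.

This is a strictly feasible semidefinite program, so its dual optimum is attained with no gap [14, Sec. 5.9]. That is, there are $\mu_j$ and $\bar F$ such that $Z=\sum_j\mu_jC^j-\mathbb 1_B\otimes\bar F-G$ is positive semidefinite and $ZT=0$. This is (3).

Conversely, suppose (3) holds. By (9), every channel $\mathcal N$ satisfies

$$
D(\mathcal N(\phi_{AR})\|\gamma)=\operatorname{tr}[GN]-S_\phi(\mathcal N)-S(\phi).
$$

At $\mathcal N=\mathcal T$ the left side vanishes, which gives the value of $S_\phi(\mathcal T)$. Subtracting this case gives (8). For feasible $\mathcal N$, Eq. (8) yields $S_\phi(\mathcal T)\ge S_\phi(\mathcal N)$, because $D\ge0$ and $\operatorname{tr}[ZN]\ge0$. ∎

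*Proof of Theorem I.* By Proposition 1, the form (3) is equivalent to the first inequality in (2). The second inequality says that $\phi$ attains the minimum in $S(\mathcal T)$. This proves the equivalence. If $\phi>0$, then $Y=0$, so $T>0$ and $Z=0$. Every thermal channel then has Choi matrix $\phi^{-1/2}\gamma_\phi\phi^{-1/2}$.

The first inequality in (2) passes to limits, so the limits described in the theorem are thermal. To obtain one, take a saddle point $(\mathcal T^z,\phi^z)$ with the input restricted to $\phi\ge z\mathbb 1$, where $0<z\le1/d$. It has the form (3) by Proposition 1. Any limit point as $z\to0$ satisfies (2) for all full-rank $\sigma$, hence for all $\sigma$ by continuity. ∎

The technical statement in ref. [4] also contains a condition on the input.

**Proposition 2 (Minimizing inputs).** *Let $\widehat{\mathcal T}$ be complementary to a channel $\mathcal T$, and let $\Pi_A$ be the support projector of $\phi_A$. If $\phi$ attains the minimum in $S(\mathcal T)$, then*

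$$
W:=\log\phi_A-\widehat{\mathcal T}^\dagger\bigl(\log\widehat{\mathcal T}(\phi_A)\bigr)\ \propto\ \Pi_A.
$$

*For full-rank $\phi$, the converse holds.*

*Proof.* We have $S_\phi(\mathcal T)=S(\widehat{\mathcal T}(\phi_A))-S(\phi_A)$. Let $\Pi_E$ be the support projector of $\widehat{\mathcal T}(\phi_A)$. By (7), mixing in a state $\rho'$ supported on $\ker\phi_A$ changes $S_\phi(\mathcal T)$ by

$$
-\operatorname{tr}[\Pi_E\widehat{\mathcal T}(\rho')]\;t\log(1/t)+O(t).
$$

At a minimum the trace must vanish. Hence $\widehat{\mathcal T}^\dagger(\Pi_E)$ is supported in $\Pi_A$. So is $W$, because $-\log\widehat{\mathcal T}(\phi_A)$ lies between $0$ and a multiple of $\Pi_E$.

The derivative of $S_\phi(\mathcal T)$ along a traceless Hermitian $X$ supported in $\Pi_A$ is $\operatorname{tr}[WX]$. It vanishes for all such $X$, so $W\propto\Pi_A$. The converse follows from convexity in $\phi$. ∎

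### One copy of the microcanonical channel

*Proof of Theorem II.* Let $\mathcal M$ be feasible and $\sigma\ge y'\mathbb 1$. Measuring $H^{j,\sigma}$ on each copy of $\mathcal M(\sigma_{AR})^{\otimes n}$ gives independent outcomes in $[-c/y',c/y']$ with mean $q_j$. By Hoeffding's inequality and (4), $\mathcal M^{\otimes n}$ is $(\eta',\delta',y')$-sharp. By (b) and (4), it is $(\epsilon,y)$-accepted. In particular $\Omega$ exists, by compactness, and

$$
S(\Omega)\ge S(\mathcal T^{\otimes n})\ge ns_*.
$$

The last inequality is part of the additivity of channel entropy [7]. To see it, write $S(B^n|R^n)=\sum_iS(B_i|B_1\cdots B_{i-1}R^n)$. Each term is the conditional entropy of an output of $\mathcal T$ given some reference system. It is at least $S(\mathcal T)$, by concavity of conditional entropy and the Schmidt decomposition.

Now let $\sigma\ge\nu y\mathbb 1$. The $R$ marginal of $\omega_\sigma$ is $\sigma$, so $N_\sigma=\sigma^{-1/2}\omega_\sigma\sigma^{-1/2}$ is the Choi matrix of a channel $\mathcal N_\sigma$. Subadditivity and concavity of the entropy give

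$$
S_\sigma(\mathcal N_\sigma)=S(\omega_\sigma)-S(\sigma)\ \ge\ \tfrac1nS(B^n|R^n)_{\Omega(\sigma_{AR}^{\otimes n})}\ \ge\ s_*.\tag{10}
$$

The expectation of $\overline{H^{j,\sigma}}$ in $\Omega(\sigma_{AR}^{\otimes n})$ is $\operatorname{tr}[C^jN_\sigma]$. Feasibility gives $|q_j|\le\|H^{j,\sigma}\|\le\|C^j\|/y$. So (a) implies

$$
\bigl|\operatorname{tr}[C^jN_\sigma]-q_j\bigr|\le\eta+2\|C^j\|\delta/y.\tag{11}
$$

Let $\mathcal N$ be any limit point of the channels $\mathcal N_{\sigma_n}$. It is feasible by (11), and $S_\phi(\mathcal N)\ge s_*=s(\phi)$ by (10). Thus it maximizes $S_\phi$, and $\mathcal N(\phi_{AR})=\gamma_\phi=\mathcal T(\phi_{AR})$. Since the set of channels is compact, $\omega_{\sigma_n}=\sigma_n^{1/2}N_{\sigma_n}\sigma_n^{1/2}$ converges to this state. ∎

**Proposition 3 (Finite $n$).** *Assume strict feasibility and admissible tolerances. Let $\sigma\ge\nu y\mathbb 1$, and let $\mu_j$ be the multipliers of Proposition 1 at $\sigma$. Then*

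$$
D(\omega_\sigma\|\gamma_\sigma)\le\sum_j|\mu_j|\bigl(\eta+2\|C^j\|\delta/y\bigr)+\bigl(s(\sigma)-s_*\bigr).\tag{12}
$$

*The last term vanishes when $\sigma$ is optimal. It can also be dropped if $\Omega$ is instead chosen to maximize $S_{\sigma^{\otimes n}}$ among accepted channels.*

*Proof.* Insert (10) and (11) into (8). For the last claim, compare $\Omega$ with $\mathcal M^{\otimes n}$, where $\mathcal M$ is the feasible maximizer of $S_\sigma$. This replaces $s_*$ by $s(\sigma)$ in (10). ∎

*Comparison with the printed bound.* The appendix of ref. [4] states (12) with right side $\sum_j\mu_j(\eta+2\|C^j\|\epsilon/y)$, for every sufficiently mixed $\sigma$. Apart from the convention $\nu\ge1$, our version differs in four ways.

- We use $|\mu_j|$. This is necessary, since negating $(C^j,q_j)$ negates $\mu_j$ and changes nothing else.
- We use $\delta$ in place of $\epsilon$. The version with $\epsilon$ fails for $P=\mathbb 1$, which satisfies the definition with $\epsilon=\epsilon'=0$, $\delta=1$ and any $\eta$, but makes $\Omega$ completely depolarizing.
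- We assume $\nu'y'\le y$, so that (b) covers all the inputs in the definition of $\Omega$. This costs nothing for our $P$, where we can take $\nu'=1$ and $y'=y$.
- We keep the term $s(\sigma)-s_*$, and do not claim the bound without it at non-optimal inputs. Theorem II of ref. [4] concerns the optimal input and is unaffected. No argument that uses only acceptance and $S(\Omega)\ge ns_*$ can remove this term: $\mathcal T^{\otimes n}$ has both properties, whereas the maximizer of $S_\sigma$ generally depends on $\sigma$.

### Existence of the microcanonical operator

**Lemma (Nearby observables).** *Let $H,K$ be Hermitian with $\|H\|,\|K\|\le L$ and $\|H-K\|\le w/4$. Let $\bar H,\bar K$ be their averages over $m$ copies. For all real $q$ and all $a\ge0$,*

$$
\{|\bar H-q|>a+w\}\ \le\ 2\,\{|\bar K-q|>a\}+4e^{-mw/(4L)}\,\mathbb 1.
$$

*Proof.* Put $t=1/(4L)$. From $e^{tH}e^{-tK}=\mathbb 1+\int_0^te^{uH}(H-K)e^{-uK}\,\mathrm du$ we get

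$$
\|e^{tH}e^{-tK}\|\le1+e^{1/2}tw/4\le e^{tw/2}.
$$

Let $\Lambda=\{|\bar K-q|\le a\}$ and $Q_\pm=\{\pm(\bar H-q)>a+w\}$. Then

$$
Q_+\Lambda=\bigl(Q_+e^{-mt\bar H}\bigr)\,\bigl(e^{tH}e^{-tK}\bigr)^{\otimes m}\,\bigl(e^{mt\bar K}\Lambda\bigr).
$$

The three factors have norms at most $e^{-mt(q+a+w)}$, $e^{mtw/2}$ and $e^{mt(q+a)}$. So $\|Q_+\Lambda\|\le e^{-mtw/2}$. Negating $H,K,q$ gives the same bound for $Q_-$. For $Q=Q_++Q_-$ and any unit vector $\psi$,

$$
\|Q\psi\|^2\le2\|Q\Lambda^\perp\psi\|^2+2\|Q\Lambda\psi\|^2\le2\|\Lambda^\perp\psi\|^2+4e^{-mtw}.\qquad∎
$$

*Proof of Theorem III.* For $n=1$ we have $\xi(y)>1$ and any $P$ works. Let $n\ge2$, so that $m$ and $n-m$ are both at least $n/3$. Note that $\Delta\le1$ and $y\le1/d$. Put

$$
w=\frac{\eta-\eta'}4=\frac{c\Delta}4,\qquad \theta=\frac{\Delta y^2}{64},\qquad \zeta=e^{-n\Delta^2y^6/10^5}.
$$

Fix $j$. We compare three experiments on $\rho$, recording in each the probability that the average outcome differs from $q_j$ by more than $a$:

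- $p_j(a)$, when $H^{j,\sigma}$ is measured on all copies;
- $p'_j(a)$, when $H^{j,\sigma}$ is measured on the random set $I$;
- $r_j(a)$, when $H^{j,\tau}$ is measured on $I$, as in the test.

Thus $p_j(a)=\operatorname{tr}[Q^{j,\sigma}_a\rho]$ and $\operatorname{tr}[P^\perp\rho]=\frac1J\sum_jr_j(\bar\eta)$.

*Step 1: a random half represents the whole.* Realize the first two experiments together by measuring all copies and then drawing $I$. The outcomes form a list of numbers in $[-c/y,c/y]$. Whatever this list is, Hoeffding's inequality shows that the two averages differ by more than $w$ with probability at most $2e^{-m\Delta^2y^2/32}\le2\zeta$. Hence

$$
p_j(a+w)\le p'_j(a)+2\zeta,\qquad p'_j(a+w)\le p_j(a)+2\zeta.\tag{13}
$$

*Step 2: the estimated observable is accurate.* Fix $I$. Because $\rho_{R^n}=\sigma^{\otimes n}$, the $X_i$ are independent. They have mean $\sigma$, since

$$
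d\int\langle v|\sigma|v\rangle\,|v\rangle\langle v|\,\mathrm dv=\frac{\mathbb 1+\sigma}{d+1},
$$

and they satisfy $\|X_i-\sigma\|\le d$. The matrix Hoeffding inequality and $1/d\ge y$ give

$$
\Pr\bigl[\|\tau-\sigma\|>\theta\bigr]\le2d\,e^{-n\theta^2y^2/24}\le2d\zeta,
$$

where we used $24\cdot64^2<10^5$.

Suppose that $\|\tau-\sigma\|\le\theta$. Then $\tau,\sigma\ge(y/2)\mathbb 1$, so $H^{j,\tau}$ and $H^{j,\sigma}$ have norm at most $L=2c/y$. The formula

$$
\tau^{-1/2}-\sigma^{-1/2}=\frac2\pi\int_0^\infty(\tau+u^2)^{-1}(\sigma-\tau)(\sigma+u^2)^{-1}\,\mathrm du
$$

gives $\|\tau^{-1/2}-\sigma^{-1/2}\|\le\frac\theta2(y/2)^{-3/2}$. Therefore

$$
\|H^{j,\tau}-H^{j,\sigma}\|\le2c\,(y/2)^{-1/2}\,\|\tau^{-1/2}-\sigma^{-1/2}\|\le\frac{4c\theta}{y^2}=\frac w4.
$$

*Step 3: exchange the observables.* Condition on $I$ and on the outcomes $v=(v_i)_{i\notin I}$, and let $\rho^v$ be the resulting state of the copies in $I$. Whenever $\|\tau-\sigma\|\le\theta$, the Lemma applies to $H^{j,\tau}$ and $H^{j,\sigma}$ in either order, with error term $4e^{-m\Delta y/32}\le4\zeta$. It is an operator inequality, so we may evaluate it on $\rho^v$, however that state depends on $v$.

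Now average over $v$ and $I$. The outcomes with $\|\tau-\sigma\|>\theta$ contribute at most $2d\zeta$. The average of $\rho^v$ over all $v$ is the marginal of $\rho$ on $I$, because the estimation acts on other copies. We obtain

$$
p'_j(a+w)\le2r_j(a)+(2d+4)\zeta,\qquad r_j(a+w)\le2p'_j(a)+(2d+4)\zeta.\tag{14}
$$

Since $\eta=\bar\eta+2w$ and $\bar\eta=\eta'+2w$, Eqs. (13) and (14) combine to give

$$
p_j(\eta)\le2r_j(\bar\eta)+(2d+6)\zeta,\qquad r_j(\bar\eta)\le2p_j(\eta')+(2d+8)\zeta.
$$

In the first inequality, use $r_j(\bar\eta)\le J\operatorname{tr}[P^\perp\rho]$. Average the second over $j$. This proves (5). The test does not involve $y$ or $\sigma$, and it treats all copies alike, so $P$ has the remaining properties claimed. ∎

### Parameter regimes

Fix $0<\alpha<1/8$, $0<\beta<1-8\alpha$ and $0<\eta_0\le c$. Choose

$$
y=y'=n^{-\alpha},\qquad \eta=2\eta'=\eta_0n^{-\alpha},\qquad \nu=\nu'=1,\qquad \epsilon=e^{-n^\beta},\qquad \delta'=2e^{-n\eta'^2y^2/(2c^2)},
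$$

and define $\delta$ and $\epsilon'$ by (6). Both $\delta'$ and $\xi(y)$ are $O(e^{-bn^{1-8\alpha}})$ for some constant $b>0$. For large $n$ we therefore have $\epsilon'\le\epsilon$ and $\delta\le(2J+1)\epsilon$. The tolerances are then admissible, with $\eta\to0$ and $\delta/y\to0$, so Theorem II applies to the operator of Theorem III.
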